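# EXPONENTIAL SPACE LOWER BOUNDS FOR THE BALANCED METHODS OF THE KALLIO–PORTEUS CLASS

Claude

*Autonomous unpublished manuscript*

Kallio and Porteus extended the simplex method to a class of methods that may move several nonbasic variables at once, and proved finite termination under nondegeneracy. We show that one guarantee of the simplex method, polynomial space, does not extend. Call a method balanced if it moves all improving variables at equal speed whenever their reduced costs have equal magnitude; the reduced gradient method is an example. We construct nondegenerate programs with $m$ equations and polynomial encoding length on which every balanced method, started at a specified vertex and run in exact arithmetic, returns a solution with $2^{m-O(1)}$ binary digits. Deciding whether a given variable ends at zero is EXP-hard, and it is EXP-complete if directions are computed in polynomial time. The results hold for both of the entering variable rules proposed by Kallio and Porteus, with a specified initial list.

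*Key words:* Linear Programming Methods, Reduced Gradient Method, Space Complexity, EXP-Completeness.

## 1. Introduction

We study the linear program (LP):

$$\text{maximize } cx \quad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

where the data are rational and $A$ is an $m\times n$ matrix of rank $m$. It is *nondegenerate* if $B^{-1}b$ has no zero component for any basis $B$, feasible or not. Kallio and Porteus [8] define a class of methods for (LP) that contains the simplex method and a version of Wolfe's reduced gradient method [11]. Their Theorem 8 states that each of them solves a nondegenerate program with a finite optimum in finitely many iterations. We ask how much more than finiteness can be guaranteed.

The simplex method can take exponential time [9], and predicting its outcome under Dantzig's rule is PSPACE-complete [6]. Its iterates, however, are vertices and have polynomial length. We show that this last property fails for every *balanced* method of the class, that is, every method that treats equally attractive variables equally (see Section 2). From a suitable starting vertex and initial list, and in exact arithmetic, such a method can return a solution of exponential length (Theorem 9). It can also use those digits as the memory of an arbitrary exponential time computation. Predicting its outcome is therefore EXP-hard, and provably impossible in polynomial time (Theorem 10). When directions are computed in polynomial time, a matching upper bound makes the problem EXP-complete. The same nondegenerate examples serve for all balanced methods, and all entries of $A$ and $c$ lie in $\{0,\pm1,\pm2\}$.

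## 2. Preliminaries

Let $a^j$ be column $j$ of $A$. For a basis index $\beta$ with matrix $B$, write $\bar c_j=c_j-c_\beta B^{-1}a^j$ for the reduced cost. A method of [8] maintains a feasible solution $x$, a basis index $\beta$ and a list of the nonbasic variables, which may be positive. An iteration has three steps.

1°. Select a nonzero vector $w$, indexed by the nonbasic variables, such that $\bar c_jw_j>0$ whenever $w_j\neq0$, and $w_j\ge0$ whenever $x_j=0$. If there is none, stop: $x$ is optimal.

2°. Add $\theta w$ to the nonbasic variables and adjust the basic ones to keep $Ax=b$, with $\theta\ge0$ as large as feasibility permits.

3°. If a positive nonbasic variable has dropped to zero, keep the basis. Otherwise a basic variable $l$ with $x_l=0$ leaves. It is replaced by a *candidate*, meaning a positive nonbasic variable $j$ with $(B^{-1}a^j)_l\ne0$.

A particular method prescribes a finite set of choices for $w$, depending on $\beta$ and on the set of zero variables. Two rules for 3° are proposed in [8]. Under the *chronological ordering*, the earliest candidate in the list enters and $l$ is appended to the list. Under the *ordering by value*, a candidate of largest value enters. Everything below applies to both rules.

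The *reduced gradient* $g$ is defined, for nonbasic $j$, by

$$g_j=\begin{cases}\bar c_j&\text{if } x_j>0\text{ or }\bar c_j>0,\\ 0&\text{otherwise.}\end{cases}$$

The reduced gradient method takes $w=g$. (The first line of eq. (6) in [8] has the opposite sign. This is evidently a misprint, since it violates their condition 1\*(iii).)

We call a method **balanced** if it selects a positive multiple of $g$ whenever $g\neq0$ and all nonzero components of $g$ have the same absolute value. Nothing is required at other iterations. Examples are:

(i) $w_j=\varphi(g_j)$, where $\varphi$ is odd and positive on the positive numbers. This covers the reduced gradient, equal weights, and steepest ascent in the $\ell_p$ norm of the nonbasic variables for $1<p<\infty$.

(ii) $w_j=g_j$ if $|g_j|\ge\rho\|g\|_\infty$ and $w_j=0$ otherwise, for a fixed $\rho\in(0,1]$.

(iii) Any method of the class of the form $w=\Phi(g)$, where $\Phi$ commutes with permutations and sign changes of the coordinates. Indeed, when the nonzero $|g_j|$ are equal, only the multiples of $g$ are fixed by all signed permutations that fix $g$.

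Call a method *efficient* if $w$ is computed in polynomial time from the data, $\beta$ and the set of zero variables, and ties in 3° are broken by least index. Let $L$ be the encoding length of the input, including the starting solution $x^0$. EXP is the class of problems decidable in time $2^{L^{O(1)}}$. Our first lemma is a quantitative form of the termination argument in [8].

**Lemma 1.** *If* (LP) *is nondegenerate and has a finite optimum, then every method of the class stops within $2^{L^{O(1)}}$ iterations. An efficient method can be executed exactly in time $2^{L^{O(1)}}$.*

**Proof.** By Cramer's rule there is an integer $\Delta=2^{L^{O(1)}}$ with the following properties. For every basis, the entries of $B^{-1}A$ are at most $\Delta$ in absolute value, while the entries of $B^{-1}b$ and the nonzero reduced costs are at least $1/\Delta$ in absolute value. Also, the optimal value is at most $cx^0+\Delta$.

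By 1°, a step from $x$ to $x'$ satisfies

$$c(x'-x)=\sum_{j\notin\beta}|\bar c_j|\,|x'_j-x_j|\ge \|x'-x\|_\infty/\Delta^2 .$$

The whole path thus has length at most $\Delta^3$ in the maximum norm. When $l$ leaves, we have $\sum_{j\notin\beta}(B^{-1}a^j)_lx_j=(B^{-1}b)_l$, so some candidate has value at least $\delta:=1/(n\Delta^2)$.

Group the basis changes according to the interval $[k\delta,(k+1)\delta)$ that contains the length travelled so far. A variable of value at least $\delta$ at one change of a group is positive at all of them, and so does not leave in that group. Under the ordering by value, each variable therefore enters at most once per group. Under the chronological ordering, a candidate of value at least $\delta$ precedes every variable that has left in the current group, so each variable leaves at most once per group. In both cases there are at most $n(n\Delta^5+1)$ basis changes.

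An iteration without a basis change sends a nonbasic variable of negative reduced cost to zero, where it stays until the next change. At most $n-m$ such iterations occur in succession. This proves the first claim.

For an efficient method, the full direction $\bar w\in\mathbf R^n$ has polynomial length, and $x'=x-(x_i/\bar w_i)\bar w$ for a blocking variable $i$. Each iteration thus multiplies $x$ by a rational matrix of polynomial length, and the $k$th iterate has length at most $(k+1)L^{O(1)}$. ∎

## 3. The motion on a cube

Our feasible regions are deformed cubes in the manner of [9]. There are $m$ *cells*. Cell $i$ has a coordinate $v_i$ and a half-width

$$h_i=b_i+\sum_{j<i}p_{ij}v_j .$$

We maximize $\sum_i\kappa_iv_i$ subject to $-h_i\le v_i\le h_i$. In our examples $h_i>0$ whenever the constraints of the cells $j<i$ hold.

Introduce the variables $x_i^{\pm}=h_i\mp v_i\ge0$, so that $v_i=(x_i^--x_i^+)/2$. We obtain (LP) with $n=2m$ and one equation for each cell:

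$$\tfrac12(x_i^++x_i^-)-\tfrac12\sum_{j<i}p_{ij}(x_j^--x_j^+)=b_i. \tag{1}$$

For $s\in\{-1,+1\}^m$, let $\beta(s)$ be the basis index whose nonbasic variables are

$$\xi_i:=x_i^{s_i}=h_i-s_iv_i .$$

Its matrix is triangular with nonzero diagonal. Starting from the last cell, define the *force* $f_i$ and the multiplier $\lambda_i$ by

$$f_i=\kappa_i+\sum_{k>i}\lambda_kp_{ki},\qquad \lambda_i=s_if_i. \tag{2}$$

We say that a cell is *due* when its basic variable is zero.

**Lemma 2.** *At the basis $\beta(s)$, the reduced cost of $\xi_i$ is $-\lambda_i$. If cell $i$ is due and its basic variable leaves, then $\xi_i=2h_i$ is a candidate. Any other candidate is a positive $\xi_j$, $j<i$, that occurs when $h_i$ is expressed in the nonbasic variables.*

**Proof.** By eq. (2), $\sum_i\lambda_i\xi_i=\sum_i\lambda_ib_i-\sum_i\kappa_iv_i$, which gives the reduced costs. The basic variable of cell $i$ equals $2h_i-\xi_i$. Since $v_j=s_j(h_j-\xi_j)$, the half-width $h_i$ is an affine function of the $\xi_j$ with $j<i$. ∎

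If $\xi_i$ enters, we say that cell $i$ *flips*. Then $s_i$ changes sign and the new $\xi_i$ is zero.

A *reference run* is a run in which $w=g$ at every iteration and every basis change is a flip. We measure *time* by the sum of the step lengths $\theta$. In a reference run,

$$\dot\xi_i=-\lambda_i,\quad\text{except that }\dot\xi_i=0\text{ if }\xi_i=0\text{ and }\lambda_i\ge0. \tag{3}$$

We shall first analyse reference runs, and then show that the balanced methods follow them.

## 4. The class of examples

A *circuit* is a sequence of values, of which the first $r$ are inputs. Every later value is produced by a *gate*. A plain gate produces $\ell$ and a rectifying gate produces $\max(0,\ell)$, where

$$\ell=\gamma+\tfrac12(\pm y_1\pm\dots\pm y_k). \tag{4}$$

Here $\gamma$ is rational and the *operands* $y_1,\dots,y_k$ are earlier values, with repetitions allowed. Designating $r$ values as outputs defines a map $F:\mathbf R^r\to\mathbf R^r$. The size $S$ is the total number of values and operands.

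Fix a circuit and positive integers $N$ and $R$, with $|\gamma|\le R$ for every gate. Call $z$ *admissible* if the iterates $z,F(z),\dots,F^{2^N}(z)$ are nonnegative, and all inputs and all sums (4) in these $2^N$ evaluations lie in $[-R,R]$.

We first normalize the circuit. For each input or rectified value $y$, insert a plain gate $\frac12(y+y)$ and use its value in place of $y$. The $r$ such gates for the inputs come first. Next, append a gate $\max(0,\frac12(y+y))$ for each output $y$, and make these the outputs. Finally, add $+y-y$ to the last gate for each plain value $y$ that is used fewer than twice.

The size remains $O(S)$, and the iterates of admissible points are unchanged. Now every value other than an output occurs at least twice as an operand. Inputs, and rectified values other than outputs, occur exactly twice, both times with a plus sign.

We build a program $P$ from three kinds of cells, in the order registers, timers, clock cells.

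*Registers.* There is one register for each occurrence of an operand. Let $q$ be their number, let $u\in\mathbf R^q$ be their coordinates, and put

$$M=4qR,\qquad D=(q+4)M .$$

Every register has half-width $M$.

The *sources* of a gate are the registers of its operands. Its *targets* are the registers of the occurrences of its value. The two registers of input $j$ are called its *state registers*, and they serve as the targets of output gate $j$. We number the registers so that register $j$ is one of them, for $j\le r$. Each gate has at least two targets, and its targets are distinct from its sources. Each register is a source of exactly one gate and a target of exactly one gate.

*Timers.* These are grouped into *pulses*, numbered $k=1,\dots,K$. Pulse $k$ is described by a vector $\sigma\in\{0,\pm1\}^q$ with support $I$, an origin $o_i$ and a destination $d_i$ for each $i\in I$, and a number $T\in[4kD,4kD+1]$. It has one *start timer*, with half-width $h$, and one *stop timer* for each $i\in I$, with half-width $h^{(i)}$:

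$$2h=T+\sigma u,\qquad 2h^{(i)}=T+2\sigma_id_i+\sum_{j\in I-\{i\}}\sigma_jo_j-\sigma_iu_i. \tag{5}$$

A pulse with $|I|=1$ is *simple* and needs no origin.

Give each register two parameters $\eta_i,\eta_i'\in[M/2,M/2+1]$. For each gate in turn, we create the following pulses.

(a) For each target $i$, a simple pulse with $\sigma_i=1$ and $d_i=\eta_i$.

(b) One *gate pulse*, whose support consists of the targets and the sources:

| register $i$ | $\sigma_i$ | $o_i$ | $d_i$ |
|---|---|---|---|
| target of a plain gate | $-1$ | $\eta_i$ | $\gamma$ |
| target of a rectifying gate | $-1$ | $\eta_i$ | $\gamma-M$ |
| source holding a plain value | its sign in (4) | $0$ | $\sigma_i\eta'_i$ |
| source holding an input or a rectified value | $+1$ | $-M$ | $\eta_i'$ |

(c) For each source $i$, two simple *reset pulses*: first one with $\sigma_i=1$, $d_i=2M$, and then one with $\sigma_i=-1$, $d_i=-2M$.

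Since $|o_i|\le M$ and $|d_i|\le 2M$, the half-width $h$ of any timer of pulse $k$ satisfies

$$(4k-1)D\le 2h\le(4k+1)D+1\qquad\text{for all } u\in[-M,M]^q. \tag{6}$$

These intervals are disjoint for different $k$. The sum of $2h$ over all timers is at most $H:=6K^2(q+1)D$.

*Clock cells.* There are $N$ of these, with parameters $C_i\in[8^iH,8^iH+1]$. The half-width of clock cell 1 is $C_1$ plus the sum of all timer coordinates. For $i>1$, the half-width of clock cell $i$ is $C_i$ plus the coordinate of clock cell $i-1$. By induction, the half-width $h$ of clock cell $i$ satisfies

$$8^iH\le 2h\le 4\cdot8^iH. \tag{7}$$

The objective of $P$ is the coordinate of clock cell $N$.

*A variant with a unique optimum.* Let $\omega=(1,1,-1,\dots,-1)\in\mathbf R^q$. The program $P'$ has one further *last cell*, with coordinate $v_*$ and half-width $C_{N+1}+\omega u/2$, where $C_{N+1}\in[8^{N+1}H,8^{N+1}H+1]$. Its objective is that of $P$ plus $v_*+\omega u/2$.

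Take $s_i=\omega_i$ on the registers and $s_i=+1$ on all other cells. Eq. (2) then gives $\lambda_i=1$ for every cell. The corresponding vertex is therefore the unique optimal solution of $P'$.

Both programs have $m=N+O(S)$ cells, and $m-N$ depends only on the circuit. The parameters $C_i$, $T$, $\eta_i$, $\eta_i'$ each range over a unit interval. They affect only $b$, which is an affine function of them.

**Lemma 3.** *Parameters for which $P$ and $P'$ are nondegenerate can be computed in time polynomial in $N$, $\log R$ and the encoding length of the circuit.*

**Proof.** Let $\pi$ be a row of $B^{-1}$ for any basis $B$ of either program. Its components are indexed by the cells. We claim that $\pi b$ is not identically zero as a function of the parameters. We use the following fact: if the support of $\tilde\pi A$ lies in that of $\pi A$, then $\tilde\pi$ is a multiple of $\pi$. It holds because both vectors annihilate the same $m-1$ independent columns.

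Suppose that $\pi b\equiv0$. The coefficients of the $C_i$ show that $\pi$ vanishes on the clock cells and on the last cell. Hence, if $\pi$ is nonzero on a timer, both variables of that timer lie in the support of $\pi A$. The coefficient of $T$ shows that the components of $\pi$ on the timers of each pulse sum to zero.

Consider a simple pulse. The two components of $\pi$ on its timers are opposite. By eq. (5), the sum of its two equations involves only the four variables of these timers. If the components were nonzero, the fact above would force them to be equal. Thus both are zero.

Consider a gate pulse, and let $\pi_{(i)}$ be the component on the stop timer of register $i$. For a source $i$, the parameter $\eta'_i$ occurs only in that timer, so $\pi_{(i)}=0$. For a target $i$, the parameter $\eta_i$ occurs in one simple pulse, and with a common nonzero coefficient in the stop timers of all $j\in I-\{i\}$. Therefore

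$$\sum_{j\text{ a target},\ j\ne i}\pi_{(j)}=0\qquad\text{for every target }i .$$

There are at least two targets, so these equations force all $\pi_{(j)}$ to vanish. The component on the start timer then vanishes too.

Thus $\pi$ is supported on the registers. Their equations have disjoint supports, so by the fact above $\pi$ has a single nonzero component $\pi_i$. Then $\pi b=\pi_iM\neq0$. This contradiction proves the claim.

Now set the $j$th parameter equal to the left end of its interval plus $\epsilon^j$. Every $\pi b$ becomes a nonzero polynomial in $\epsilon$. By Cramer's rule its coefficients have polynomial length, uniformly in $B$. By Cauchy's bound on roots, $\epsilon=2^{-t}$ with a suitable polynomially bounded $t$ is smaller than every positive root of all these polynomials. ∎

We fix such parameters from now on.

## 5. Proof of the lower bounds in the nondegenerate case

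By eq. (2), clock cell $N$ has force 1. Each lower clock cell has as its force the multiplier of the next one, and every timer has as its force the multiplier of clock cell 1. All these multipliers are therefore $\pm1$, as is that of the last cell.

Call such a cell *running* if $\lambda=-1$, and *resting* if $\lambda=1$ and $\xi=0$. By eq. (3), $\xi$ grows at unit speed in a running cell and stays zero in a resting cell. A running cell that flips becomes resting.

A pulse contributes

$$\tfrac12\sigma_i\,(\lambda_{\rm start}-\lambda_{{\rm stop},i}) \tag{8}$$

to the force on register $i\in I$. In $P'$ there is a further contribution $(1+\lambda_*)\omega_i/2$, which is zero while the last cell runs. By eq. (3), register $i$ moves with velocity $f_i$, except that it stays put when pushed against the wall $u_i=s_iM$. On reaching the opposite wall it flips.

We say that the registers *store* $z$ if all of them have $s_i=-1$, both state registers of input $j$ have $\xi_i=z_j$, and all other registers have $\xi_i=0$. In this situation $u_i=-M+\xi_i$.

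The starting solution $x(z)$ and its basis are defined as follows. The registers store $z$, and all other cells are running with $\xi=0$. This means $s=-1$ on clock cell $N$ and the last cell, and $s=+1$ on the other clock cells and the timers. The initial list takes the cells in decreasing order, so the registers come last. Note that $x(0)$ is the basic solution of the starting basis, and hence a vertex.

A *round* begins when all timers start running from $\xi=0$, and ends when all of them rest. In Lemmas 4 and 5 we consider a round of a reference run during which no clock cell or last cell is due, and the last cell, if present, is running. Time $t$ is counted from the beginning of the round. A running timer is due exactly when $t=2h$. By eq. (6), the pulses therefore take place one after another, and the round lasts at most $H$. By eq. (8), the registers stand still between pulses.

**Lemma 4.** *Let the registers be at $u$ before a pulse, and put*

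$$u_i'=d_i-\tfrac12\sigma_i\sum_{j\in I-\{i\}}\sigma_j(u_j-o_j),\qquad i\in I. \tag{9}$$

*Suppose that $\sigma_i(u_i'-u_i)>0$ for all $i\in I$. Suppose also that either $s_i=-1$ and $u_i,u_i'<M$ for all $i\in I$, or the pulse is simple and $|u_i'|>M$. Then the pulse moves each register $i\in I$ to the point of $[-M,M]$ nearest to $u'_i$, and moves no other register.*

**Remark.** The step lengths carry out the linear operation (9), and the wall carries out the rectification.

**Proof.** The start timer is due at $t_0=T+\sigma u$. By eq. (5), the basic variable of stop timer $i$ at that time is

$$2h^{(i)}-t_0=2\sigma_i(u_i'-u_i)>0 .$$

So the start timer flips first. By eq. (8), register $i$ then has force $\sigma_i$ until its stop timer flips, and force zero afterwards.

While the register moves, the basic variable of its stop timer falls at rate 2. It vanishes exactly when the register arrives at $u'_i$. If the register meets a wall earlier, it remains there, after a flip if this is the wall $-s_iM$. The basic variable of the stop timer then falls at rate 1 until the timer flips.

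It remains to consider simultaneous events. By our hypotheses, a register flips only in a simple pulse, and strictly before the stop timer is due. Several stop timers may be due together, however, possibly just as a nonbasic register variable reaches zero. The basic variable of a due stop timer has a negative rate of change until that timer flips. The run therefore makes steps of length zero until all due timers have flipped. The resulting point and basis do not depend on the order of these flips. ∎

**Lemma 5.** *Suppose that the registers store $z\ge0$ at the beginning of a round, and that the inputs and the sums* (4) *at $z$ lie in $[-R,R]$. Then at the end of the round they store the output of the normalized circuit at $z$. Every register flips in each of its reset pulses.*

**Proof.** We show that the following holds before and after the pulses of each gate. All registers have $s_i=-1$. A register whose operand has been produced but not yet read is at $o_i+y$, where $y$ is the value of the operand and $o_i\in\{0,-M\}$ is the origin of the register as a source. All other registers are at $-M$.

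This holds initially, with the inputs regarded as produced. The inputs are read by the first gates, so the state registers are free again before the output gates use them.

Consider the next gate, and apply Lemma 4 to its pulses. The pulses (a) raise each target from $-M$ to $\eta_i$. In the gate pulse, $u_j-o_j$ is thus zero for a target and equals the operand for a source. For each target, eq. (9) gives $u'_i=\ell$ if the gate is plain, and $u_i'=\ell-M$ if it is rectifying. Both numbers are below $\eta_i$. The targets accordingly end at $\ell$ or at $-M+\max(0,\ell)$, as required.

For a source $i$, we have $\sigma_iu_i\le R$, and $\sigma_iu_i'$ is within $qR/2$ of $\eta_i'$. Since $M=4qR$, it follows that $R<\sigma_iu_i'<M$. Thus all hypotheses of Lemma 4 hold for the gate pulse.

Finally, the reset pulses take each source to $M$, where it flips, and then to $-M$, where it flips back. ∎

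**Lemma 6.** *Let $z$ be admissible. A reference run from $x(z)$ performs $2^N$ rounds within time $5\cdot8^NH$. After them, all timers and clock cells rest and the registers store $F^{2^N}(z)$. A full round lies between any two flips of clock cells. On $P$ the run then stops. On $P'$ the last cell flips next, after which the force on the registers is $\omega$.*

**Proof.** We prove the following by induction on $i$. Suppose that the timers and clock cells $1,\dots,i$ all start running from $\xi=0$, and that no higher cell becomes due in the meantime. Then within time $5\cdot8^iH$ there are $2^i$ rounds, after which all these cells rest.

For $i=0$ this describes a single round. Let $i\ge1$. By eq. (7), clock cell $i$ becomes due after a time between $8^iH$ and $4\cdot 8^iH$. Since $5\cdot8^{i-1}H<8^iH$, by then $2^{i-1}$ rounds are complete, and the timers and lower clock cells rest.

Cell $i$ now flips and rests. By eq. (2), the multipliers of all timers and lower clock cells change sign, so these cells start running from $\xi=0$. By eq. (8), the force on the registers remains zero. Another $2^{i-1}$ rounds follow. The total time is at most $4\cdot8^iH+5\cdot8^{i-1}H\le5\cdot 8^iH$. This completes the induction, which also shows that each flip of a clock cell is followed by a full round.

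The last cell of $P'$ has $2h\ge 2\cdot8^{N+1}H-qM>5\cdot8^NH$, so it is not due during the rounds. Lemma 5 gives the contents of the registers. On $P$ we then have $g=0$. On $P'$ only the last cell is still running, and its flip makes $\lambda_*=1$. ∎

**Lemma 7.** *Let $z$ be admissible. Every run of a balanced method from $x(z)$, on $P$ or $P'$ and under either ordering, has the same iterates and bases as a reference run.*

**Remark.** The data are carried by positive nonbasic variables, which the ordering might pull into the basis. The reset pulses prevent this by sending every register to the end of the list in every round.

**Proof.** Along a reference run at most one pulse is in progress at a time, and none is in progress after the last cell flips. All forces, and hence all components of $g$, therefore lie in $\{0,\pm1\}$. A balanced method selects a positive multiple of $g$ and reaches the same next point. It remains to show that both orderings choose the flip.

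When a register is due, its own variable is the only candidate, by Lemma 2. When a timer or the last cell is due, any other candidate belongs to a register, because the half-width depends only on $u$. The same is true when a clock cell is due, because the timers and lower clock cells then have $\xi=0$.

The variable of a register is at most $2M$. That of any other due cell equals $2h\ge3D>2M$. The ordering by value thus chooses the flip.

Now take the chronological ordering, and a due cell that is not a register. If the cell has never flipped, it precedes all registers, by the choice of the initial list. Otherwise, it suffices to show that every register has flipped since the cell last did. For a clock cell, a full round has passed. For a timer, each register flips in every round between the start and stop flips of a fixed pulse. Hence it flips between the flips of the timer in two consecutive rounds. ∎

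Multiplying the equations and the objective by 4 does not affect this argument, since the nonzero components of $g$ still have equal magnitude. It puts all entries of $A$ and $c$ in $\{0,\pm1,\pm2\}$. Lemmas 3, 6 and 7 now give the following result.

**Theorem 8.** *Given a circuit of size $S$ for $F$ and integers $N$ and $R$ as in Section 4, one can construct two nondegenerate programs $P$ and $P'$, in time polynomial in $N$, $\log R$ and the encoding length of the circuit. Each has a bounded feasible region, $m=N+O(S)$, $n=2m$, and all entries of $A$ and $c$ in $\{0,\pm1,\pm2\}$. The optimal solution of $P'$ is unique.*

*Let $z$ be admissible, and start any balanced method from $x(z)$ with the specified basis and list, under either ordering. On $P$ it returns a solution with*

$$(x_1^-,\dots,x_r^-)=F^{2^N}(z).$$

*On $P'$ it passes through such a solution.*

The lower bounds follow by choosing $F$.

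**Theorem 9.** *There is a constant $m_0$ such that, for each $m>m_0$ and each statement below, there is a nondegenerate program with $m$ equations, $2m$ variables and encoding length $m^{O(1)}$, together with a starting basis and list, for which the statement holds for every balanced method under either ordering.*

(i) *From the basic solution of the starting basis, the method returns a solution with a component whose denominator in lowest terms has at least $2^{m-m_0}$ binary digits.*

(ii) *The optimal solution is unique, and from the basic solution of the starting basis the method passes through a solution with such a component.*

(iii) *There is a segment of starting solutions $x(z)$, $0\le z\le1$, in which each nonbasic variable equals $0$ or $z$. For every $z$ there is a $z'$ with $|z-z'|\le2^{-2^{m-m_0}}$ such that the solutions returned from $x(z)$ and $x(z')$ differ by at least $1/2$ in some component.*

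**Proof.** For (i) and (ii), apply Theorem 8 to $F(z)=(z+1)/2$, for which $F^{2^N}(0)=1-2^{-2^N}$.

For (iii), use $P$ with the tent map $F(z)=2z-4\max(0,z-\frac12)$. All $z\in[0,1]$ are admissible for a constant $R$. The map $F^k$ takes each interval $[j2^{-k},(j+1)2^{-k}]\subseteq[0,1]$ affinely onto $[0,1]$. With $k=2^N$, one of the ends of an interval containing $z$ serves as $z'$.

In each case the circuit is fixed, so $m-N$ is constant. ∎

For a fixed method and ordering, consider two decision problems. The input is a nondegenerate program with a finite optimum, a feasible starting basis with its basic solution, and an initial list.

*Output problem:* is a given variable positive in the solution returned?

*Path problem:* does a given basis occur during the run?

**Theorem 10.** *Fix a balanced method and either ordering.*

(i) *The output problem is EXP-hard, even if the variable is known to end at $0$ or $1$. The path problem is EXP-hard, even for programs with a unique optimal solution.*

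(ii) *For no $\epsilon>0$ can a multitape Turing machine decide either problem in time $2^{(1-\epsilon)m}L^{O(1)}$.*

(iii) *If the method is efficient, both problems are EXP-complete. In particular, this holds for the reduced gradient method.*

**Proof.** Fix a language that a multitape machine decides in time $O(2^k)$ on binary inputs of length $k$. For each input, the Appendix gives a circuit of constant size and encoding length $O(k)$. The point $0$ is admissible for a constant $R$. For some $N=k+O(1)$, the vector $z=F^{2^N}(0)$ lies in $[0,1]^r$ and has $z_2=\frac12$. Its first component is 1 if the input is accepted, and 0 otherwise.

By Theorem 8, the variable $x_1^-$ of $P$ ends at $z_1$. This is a polynomial time reduction to the output problem, with $m=k+O(1)$.

On $P'$, once the last cell has flipped, registers 1 and 2 rise at unit speed from $-M+z_1$ and $-M+\frac12$. The other registers fall to $-M$ without flipping. Register 1 flips before register 2 if $z_1=1$, and after it if $z_1=0$. At this stage the timers, the clock cells and the last cell all have $s=+1$.

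Let $s$ be $-1$ on registers $2,\dots,q$ and $+1$ on all other cells. The basis $\beta(s)$ cannot occur before the last cell flips. It therefore occurs if and only if the input is accepted. This is a reduction to the path problem, again with $m=k+O(1)$.

By padding, some EXP-complete language is decidable in time $O(2^k)$, which proves (i). By the time hierarchy theorem [7], some language is decidable in time $O(2^k)$ but not in time $O(2^k/k^2)$. An algorithm as in (ii), where we may assume $\epsilon<1$, would decide it in time $2^{(1-\epsilon)k}k^{O(1)}$, a contradiction. Part (iii) follows from Lemma 1, since the validity of the input can also be checked in exponential time by enumerating the bases. ∎

## 6. Discussion

The closest earlier results concern the simplex method. Disser and Skutella [5] showed that it can implicitly solve any problem in NP. Adler, Papadimitriou and Rubinstein [1] gave a pivot rule whose path problem is PSPACE-complete. Fearnley and Savani [6] proved PSPACE-completeness of predicting the solution found by Dantzig's rule. We have taken from them the plan of letting an exponential clock drive repeated evaluations of a circuit. Disser and Mosis [4] recently transferred PSPACE-hardness to Wolfe's minimum-norm-point method.

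A simplex method whose pivot rule works in polynomial space cannot go beyond PSPACE, because the basis determines the iterate. In our examples, the unbounded memory resides in the values of the positive nonbasic variables. Example (ii) of Section 2, with $\rho=1$, shows how little separates the two situations. If a tie in Dantzig's rule is broken in favour of one variable, a run from a vertex stays on vertices. If the step is shared among the tied variables, Theorems 9 and 10 apply. In particular, the assumption of balance cannot simply be dropped from Theorem 9.

It is known that trajectories with piecewise constant velocity can simulate Turing machines [2], and that time-bounded reachability for certain hybrid automata is complete for nondeterministic exponential time [3]. In those settings the velocities and switching conditions can be chosen freely. Here both come from a single tableau, the objective never decreases, and the ordering dictates which variable enters.

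Our results are worst-case statements about exact arithmetic. The examples use equal and zero reduced costs, and under the chronological ordering they use a specified initial list. We make no claim about randomly perturbed data or about arbitrary entering rules, and we do not decide whether the ordering is necessary for finiteness. What the examples show is that neither ordering of [8] gives a polynomial bound on the length of the iterates of any balanced method.

## Appendix. A circuit that simulates a Turing machine

We use the stack encoding of Siegelmann and Sontag [10]. A multitape Turing machine can be simulated, with a constant factor of delay, by a machine with finitely many states and a fixed number $p$ of binary stacks. The input is placed on the first stack. One step reads the state and, for each stack, whether it is empty or has top symbol 0 or 1. It then selects a new state, and pushes onto, pops or keeps each stack. There is one accepting state, and halting configurations stay unchanged.

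Encode a stack $a_1a_2\dots a_t$, top first, by

$$y=\sum_{i=1}^t(2a_i+1)4^{-i}.$$

Thus $y=0$ for an empty stack, $y\in[\frac14,\frac12)$ if the top is 0, and $y\in[\frac34,1)$ if the top is 1. Pushing $a$ gives $(y+2a+1)/4$, and popping $a$ gives $4y-2a-1$. With $\psi(t)=\max(0,t)-\max(0,t-1)$, the three possible readings have the indicators

$$1-\psi(4y),\qquad \psi(4y)-\psi(4y-2),\qquad \psi(4y-2).$$

The vector $z$ consists of an indicator for each state, the codes of the stacks, and an auxiliary component $z_2$. We let $z_1$ be the indicator of the accepting state and put $F_2\equiv\frac12$.

A *case* consists of a state and a reading of each stack. Its indicator is $\chi=\max(0,\Sigma-p)$, where $\Sigma$ is the sum of the $p+1$ indicators involved. We add one initial case, whose indicator is 1 minus the sum of the state indicators, and whose successor is the starting configuration. Exactly one case applies at $z=0$, and exactly one applies at each encoded configuration.

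In each case, the next value of a component other than $z_2$ is an affine function $\ell$ of $z$ with dyadic coefficients. We have $\ell\in[0,1]$ if the case applies, and $\ell\le3$ on all of $[0,1]^r$. The next value is therefore

$$\sum_{\text{cases}}\max\bigl(0,\ \ell-3(1-\chi)\bigr).$$

These formulas define $F$ by a constant number of gates of the form (4). Only one constant, the code of the input, varies with the input, and it has $O(k)$ digits. The vector $F^{t+1}(0)$ encodes the configuration after $t$ steps. All values and sums met along this orbit are bounded by a constant that depends only on the machine. If the machine halts within $O(2^k)$ steps, then $F^{2^N}(0)$ encodes its halting configuration for some $N=k+O(1)$.
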